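# One-Way Functions Give Easy Annealing Paths That Efficient Autoregressive Models Cannot Follow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational neural annealing replaces the state of an annealer by an autoregressive model, which is retrained as the temperature or the transverse field decreases. Its adiabatic guarantee assumes that the model can represent every state along the way. Here we show that this assumption can fail even when annealing is easy. Assuming one-way functions secure against polynomial-size circuits, we construct Ising Hamiltonians on $N$ spins with polynomially bounded couplings. Their spectral gap is at least one at every transverse field, and simulated annealing tracks their Boltzmann distribution at all temperatures in polynomial time. Yet at an intermediate field, every polynomial-size autoregressive wave function has vanishing overlap with the ground state. At an intermediate temperature $T$, every polynomial-size autoregressive distribution overestimates the free energy by at least $TN^{1-\alpha}$, for any $\alpha>0$ fixed in advance. These bounds hold for all architectures and weights, even if the order of the spins is chosen adaptively. Conversely, such a separation from simulated annealing implies that one-way functions exist. The results concern following the annealing path, not finding its end point.

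## I. Introduction

Annealing methods search for the minimum of an Ising Hamiltonian
$$H_{\rm target}=-\sum_{i<j}J_{ij}\sigma_i\sigma_j-\sum_i h_i\sigma_i,\qquad \sigma_i=\pm1,\tag{1}$$
by following a path of equilibrium states. Simulated annealing (SA) follows Boltzmann distributions as the temperature falls [1]. Quantum annealing follows ground states as a transverse field is removed [2].

Hibat-Allah, Inack, Wiersema, Melko and Carrasquilla [3] proposed to follow these paths with an autoregressive neural network, building on the variational method of Ref. [4]. Such a network is sampled exactly, so it may stay near the path when a Markov chain lags behind. They also proved a variational adiabatic theorem, in which an inverse-polynomial gap leads to polynomially many training steps. Among its hypotheses is assumption (A7), that the network can represent the instantaneous ground state accurately. Later tracking guarantees also rest on hypotheses about the ansatz [5]. One might hope that a large enough network makes (A7) automatic whenever the gap is open, and that it can match SA whenever SA works.

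The known limitations of these models leave both possibilities open. Information-theoretic arguments give memory lower bounds [6–8], but these are at most linear in $N$. The superpolynomial bounds of Gao and Duan use states with nontrivial phases [9]. Lin et al. separated left-to-right models from general energy-based models [10], and Arnon et al. gave cryptographic bounds for left-to-right and insertion-based sampling of general distributions [11]. Bounds for a prescribed order say little about Eq. (1), where the order is free and adapting it can remove hardness [12]. Risteski and Vuong constructed Ising models for which learning to sample is cryptographically hard, but that hardness affects all efficient samplers [13]. Closest in spirit is the work of Ghio, Dandi, Krzakala and Zdeborová [14]. They gave statistical-physics evidence that autoregressive sampling in a random order fails in some spin glasses where Monte Carlo is expected to succeed.

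In this paper, we rule out both possibilities with one family of Hamiltonians, assuming one-way functions. The obstacle to such a construction is that the distribution cannot be pseudorandom, because its weights are given by Eq. (1). Moreover, a pairwise Hamiltonian that encodes a computation displays the input and all intermediate values as spins. A model can then generate the input first and compute the rest. We overcome this by hiding the *location* of the input, in a way that both kinds of annealing can still produce.

## II. Variational classical and quantum annealing

Variational classical annealing (VCA) minimizes
$$F_q(T)=\langle H_{\rm target}\rangle_q-TS(q)=F(T)+T\,{\rm KL}(q\|\pi_T)\tag{2}$$
over model distributions $q$ while $T$ decreases. Here $S$ is the entropy, $\pi_T$ the Boltzmann distribution and $F(T)$ the true free energy. Variational quantum annealing (VQA) minimizes the energy of
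$$\hat H(\Gamma)=\hat H_{\rm target}-\Gamma\sum_i\hat\sigma^x_i$$
while $\Gamma$ decreases to zero. We write $\Psi_G(\Gamma)$ for its ground state.

An *autoregressive model* is a Boolean circuit that receives the list of spins set so far, with their values. It outputs the next spin to be set and, as a binary fraction, the probability of setting it to $+1$. The product of the conditional probabilities along a run is $q(\sigma)$. An *autoregressive wave function* is any state with $|\Psi(\sigma)|^2=q(\sigma)$, with arbitrary phases.

This definition covers the tensorized, two-dimensional and dilated recurrent networks of Ref. [3], as well as transformers, whenever their size and numerical precision are polynomial. The circuit may depend arbitrarily on the Hamiltonian, $T$ and $\Gamma$. A statement about "every polynomial-size model" means that, for each polynomial size bound, it holds uniformly over those models once $N$ is large enough.

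We use the overlap $B(q,p)=\sum_\sigma\sqrt{q(\sigma)p(\sigma)}$. If $B(q,p)\to0$, the total variation distance between $q$ and $p$ tends to one.

By SA we mean single-spin Metropolis dynamics, started from a uniformly random configuration, with each spin attempting flips at rate one. The temperature takes the values $T_i=T_0(1-i/N_{\rm annealing})$, each for one unit of time. At $T=0$, $\pi_T$ is uniform on the ground states.

Our one assumption is the following.

**(OW)** Some polynomial-time function cannot be inverted on a random input, with non-negligible probability, by polynomial-size circuits.

It implies that, for any polynomial output length, there is a polynomial-time generator $G$ whose output on a random $k$-bit seed such circuits cannot distinguish from uniform with non-negligible advantage [15].

## III. Results

A family of Hamiltonians (1) is *explicit* if its $k$-th member has $N\ge k$ spins, is computable in time polynomial in $k$, and has integer couplings and fields bounded by a polynomial in $N$. Fix $\alpha\in(0,1)$.

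### A. Quantum annealing with an open gap

**Theorem 1.** *Assume (OW). There are an explicit family with unique ground states and fields $\Gamma_*>0$ such that, for large $N$:*

*(a) The gap of $\hat H(\Gamma)$ is at least $1$ for every $\Gamma\ge0$.*

*(b) For $\Gamma_*\le\Gamma\le2\Gamma_*$, every polynomial-size autoregressive wave function has $|\langle\Psi|\Psi_G(\Gamma)\rangle|=o(1)$.*

In this window the variational energy exceeds the ground-state energy by at least $(1-o(1))g$, where $g$ is the gap. Assumption (A7) of Ref. [3] requires an excess below $\epsilon g/4$, and the conclusion of their theorem is an excess below $\epsilon g/2$. Both fail here for every $\epsilon\le1$. Thus an inverse-polynomial gap cannot replace (A7), whatever the optimizer and the number of training steps.

### B. Classical annealing

**Theorem 2.** *Assume (OW). The family of Theorem 1 can be chosen, together with temperatures $T_*>0$, so that for large $N$:*

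*(a) For every constant $C$ there are polynomially bounded $T_0$ and $N_{\rm annealing}$ such that, after every step $i$, the law of SA is within total variation distance $N^{-C}$ of $\pi_{T_i}$.*

*(b) For $T_*\le T\le2T_*$, every polynomial-size autoregressive model has*
$$B(q,\pi_T)=o(1),\qquad F_q(T)-F(T)\ge TN^{1-\alpha}.$$

*(c) A second explicit family, with a set $\mathcal G$ of degenerate ground states, also satisfies (a) and (b). Every polynomial-size autoregressive model supported on $\mathcal G$ has $S(q)\le\ln|\mathcal G|-N^{1-\alpha}$.*

The exponent in (b) cannot exceed one, since a model concentrated on one ground state has error at most $TN\ln2$. Mixtures help little. Mixing raises the entropy by at most the logarithm of the number of components, so $\exp(N^{1-\alpha}/2)$ models still leave an error of $TN^{1-\alpha}/2$.

Part (c) concerns the heuristic of counting solutions by the residual entropy [3,4]. On this family, a model that outputs only optimal solutions undercounts them by a factor of at least $\exp(N^{1-\alpha})$, while SA samples them almost uniformly.

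### C. Necessity of one-way functions

**Theorem 3.** *Suppose that, for some explicit family and temperatures $T$, SA samples $\pi_T$ in polynomial time to total variation distance $1/10$. Suppose also that every polynomial-size autoregressive model is at distance at least $1/2$ from $\pi_T$. Then (OW) holds.*

Hence SA can be separated from autoregressive models in this sense if and only if (OW) holds.

## IV. Conclusions and outlook

Assuming one-way functions, we have found Ising Hamiltonians whose thermal and quantum annealing paths are easy, but which no efficient autoregressive model can follow. The obstruction lies in representation, so better training cannot remove it.

The Hamiltonians are engineered. They have large degree, and the polynomials in our bounds have large exponents. Their minima are easy to write down, so an algorithm that abandons the path can still reach its end. Our results therefore do not conflict with the benchmarks of Ref. [3].

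They do indicate what a general guarantee would need. Models with many latent variables escape the lower bound, since they can contain a whole SA trajectory, as in annealed importance sampling [16]. It remains open whether a similar separation holds on a lattice with bounded couplings.

## V. Methods

We use binary variables $x=(1+\sigma)/2$. A *slot* is a variable with a finite alphabet, represented by one spin per letter. It is *empty* if all its spins are $0$, and *filled* if exactly one is $1$. A constraint between two slots is enforced by a penalty $xx'$ for each forbidden pair of letters. This penalty vanishes when either slot is empty.

### A. A code with a hidden seed

We combine a parity constraint in the style of Tseitin [17] with the masking of wires familiar from private circuits [18].

Let $m$ be the power of two with $k^2\le m<2k^2$. There are $m$ *cells*. The *data* of cell $v$ consist of a seed $s_v\in\{0,1\}^k$, a mask $\mu_v\in\{0,1\}^3$, and a row of bits $r_v=(r_{vw})_{w\ne v}$. Cell $v$ is *active* if $\sum_wr_{vw}$ is even for $v=1$, or odd for $v\neq1$. If $r$ is symmetric, the row sums have an even total, so some cell is active.

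For a cell $j$ and a string $z$, define data $D(j,z)$ as follows. Read all seeds, all masks and a symmetric $r$ from $z$. Then, for each $w\ne j$, reset $r_{wj}=r_{jw}$ so that $w$ is inactive. Cell $j$ is then the only active cell. We take $G$ to have the output length needed for $z$.

Each cell $v$ has a circuit of two-input gates with input $(s_v,r_v)$. It computes the activity bit $b_v$ and the *proposal* $D(v,G(s_v))$. Inputs and gate outputs have color 1. Each gate reads its own copies of its two arguments, with colors 2 and 3. The bit $b_v$ also has a copy $b_v'$ of color 2. We impose three kinds of conditions.

- **(C1)** Every gate and every copy is correct.
- **(C2)** $r_{vw}=r_{wv}$ for all $v\ne w$.
- **(C3)** For every $v$, and every bit $d$ of $\mu_v$ or of another cell's data, either $b'_v=0$ or $d$ equals the corresponding bit of the proposal of $v$.

In a solution, some cell $j$ is active. Put $s=s_j$. Conditions (C2) and (C3) force the data to be $D(j,G(s))$ with $s_j$ replaced by $s$, and (C1) fixes the remaining wires. Conversely, these data satisfy all conditions. The solutions are therefore in bijection with the $m2^k$ pairs $(j,s)$, and both directions are computable in polynomial time.

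A wire of color $i$ in cell $v$ is stored as its value plus $\mu_{v,i}$ modulo 2. Each condition receives two *code slots*. One holds the stored bits of its wires, and the other holds the masks of the cells involved. We require that slots sharing a bit agree on it, and that the two slots of a condition satisfy it after unmasking. All these constraints are pairwise.

Let $Y(j,s)$ be the resulting configuration of the spins of the code slots, and let $U$ be the uniform distribution on these *codewords*. The coloring ensures the following property.

**(P)** A code slot holds at most six bits, belonging to at most two cells. Its bits from cell $v$ have the form $(\text{a function of }s_v,r_v)\oplus\mu_{v,i}$, with distinct values of $i$.

### B. A tree of zero-energy configurations

We next connect the codewords to the all-zero configuration by single spin flips. This uses Bennett's erasure of the input of a reversible computation [19] and a unary clock [20].

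Introduce a one-bit *seed slot* for each of the $k'=k+\log_2m$ bits of $(j,s)$. Take a forward circuit computing the stored bits and masks from $(j,s)$, and a backward circuit recovering $(j,s)$ from them. Give each gate a slot whose letters are the rows of its truth table. Identify the outputs of each circuit with the bits they compute, and require all slots that share a wire to agree on it.

Once the seed slots are filled, the *work list* consists of the following $P$ operations.

1. Fill the forward gate slots in topological order.
2. Fill the code slots.
3. Fill the backward gate slots in topological order.
4. Empty the forward gate slots in reverse order.
5. Empty the seed slots in reverse order.
6. Empty the backward gate slots in reverse order.

At every moment, the filled slots have exactly one consistent assignment for each $(j,s)$, and no others. During stages 1–3, each new slot is determined by earlier ones. During stages 4–6, the code slots must hold a codeword. The filled slots then form an initial segment of the list "code, backward gates, seed, forward gates", in which each slot after the code is determined by its predecessors.

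We interleave these operations with the filling of *clock slots*. These have one letter (unary) or two (binary), are never emptied, and obey no letter constraints. The program has $M=k(1+k'+P)$ rounds of two operations each.

- The first round fills a binary clock slot and then a unary one.
- Each of the next $k'$ rounds fills a seed slot and then a unary clock slot.
- Each of the next $P$ rounds fills a binary clock slot and then performs the next operation of the work list.
- Each remaining round is like the first.

Let $\kappa_\tau$ be the sum of the spins of the $\tau$-th clock slot. Set $\kappa_0=1$, and $\kappa_\tau=0$ beyond the last one. Consider any other slot, with spin sum $n_i$. Suppose it is filled when $\tau_1$ clock slots are filled, and emptied when $\tau_2$ are, with $\tau_2=\infty$ for code slots. Define
$$H_0(x)=\sum_LL(L-1)+\sum_{\text{forbidden pairs}}xx',$$
where $L$ runs over all the linear forms
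$$\kappa_\tau-\kappa_{\tau+1},\qquad \kappa_{\tau_1}-\kappa_{\tau_2+1}-n_i,\qquad n_i-\kappa_{\tau_1+1}+\kappa_{\tau_2}.$$
This is a quadratic function with nonnegative integer values. Call $x$ *legal* if $H_0(x)=0$, which requires every $L$ to be $0$ or $1$.

The first forms make the filled clock slots an initial segment, say of length $\tau$. The others make slot $i$ filled if $\tau_1<\tau<\tau_2$, empty if $\tau<\tau_1$ or $\tau>\tau_2$, and either filled or empty at $\tau_1$ and $\tau_2$. At most one other operation lies between consecutive clock operations. Hence the legal configurations are exactly the states of the program after $\ell=0,\dots,2M$ operations. We call $\ell$ the *level*.

Since $\tau_2\ge\tau_1+2$ for every slot, a single flip can join legal configurations only on consecutive levels. The first operation of a round has two outcomes, and the second is a bijection. The legal configurations therefore form a tree $\mathcal T$, rooted at $x=0$, with $2^{\lceil\ell/2\rceil}$ nodes on level $\ell$. A node has two children on an even level below $2M$, and one child on an odd level.

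Call a level *early* if $\ell<2M/k$. On all other levels only code and clock slots are filled, and a uniform node consists of a sample of $U$ and an independent clock.

### C. The annealing Hamiltonian

Fix an integer $Q={\rm poly}(k)$ that bounds $M$, $\max H_0$ and the number of spins in $x$. Let $W(x)$ be a weighted sum of these spins. The spins of the first clock slot filled in each round have weight $1$, and all others have weight $Q^{-6}$.

Then $0\le W\le Q$. On $\mathcal T$, $W$ depends only on the level, and
$$0\le W-w_\ell\le Q^{-5},\qquad w_0=0,\quad w_1=1,\qquad \lceil\ell/2\rceil-w_\ell\in\{0,1\},\tag{3}$$
where the nondecreasing integer $w_\ell$ counts the filled slots of weight one.

Finally, add $R$ *bath* spins $a_i\in\{0,1\}$, write $|a|=\sum_ia_i$, and set
$$H(x,a)=H_0(x)+K|a|+\Big(h_0+\frac{\Lambda|a|}{R}\Big)W(x),\tag{4}$$
$$K=Q^{-7},\qquad\Lambda=Q^{10},\qquad R=Q^{104},\qquad \zeta:=\Lambda Q/\sqrt R=Q^{-41}.$$
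The main family has $h_0=Q^{-36}$, and its only ground state is $x=0$, $a=0$. The family of Theorem 2(c) has $h_0=0$, and its ground states are $\mathcal T\times\{0\}$.

The bath acts as a field on $x$ that depends on $T$ or $\Gamma$. While the bath fluctuates, this field pins $x$ to the root. Once the bath freezes, $x$ spreads over the tree.

Let $N_1$ be the number of spins in Eq. (4). The Hamiltonian $H_{\rm target}$ consists of $n_c=N_1^{\lceil1/\alpha\rceil}$ disjoint copies, so that $n_c\ge N^{1-\alpha}$. We multiply it by $4Q^{100}$ and drop a constant, which makes all couplings and fields integers. The appendices use the units of Eq. (4). Throughout, $k$ is large, and $c,C>0$ are absolute constants that may change from line to line.

## Appendix A: The autoregressive lower bound

**Lemma 1.** *Assume (OW). Every polynomial-size autoregressive model $q$ on the code spins satisfies $\Pr_{Y\sim U}[q(Y)\ge4^{-k}]=O(1/k)$.*

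**Proof.** Given data for all cells, we run the model and answer its requests with the true values of the spins. We maintain a set of *opened* cells, initially empty.

A requested spin indicates whether some slot holds a certain letter. If the bits of opened cells contradict this letter, or if all bits of the slot belong to opened cells, the answer is already known. Otherwise we call the step *fresh*, and we open the one or two unopened cells that have bits in the slot.

Every cell is eventually opened, at the latest when the true letter of a slot containing its mask is requested. Since $m>384k$, there are at least $192k$ fresh steps. Let $\Pi$ be the product of the probabilities that the model assigns to the true answers at the first $192k$ of them.

Define a test on a string $z$. Choose $j$ uniformly and run this procedure on $D(j,z)$ for $192k$ fresh steps, *aborting* if cell $j$ is about to be opened. Accept if the run aborts or if $\Pi\ge4^{-k}$. The test has polynomial size.

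*Step 1: pseudorandom $z$.* Let $z=G(s)$. The data $D(j,z)$ differ from those of $Y(j,s)$ only in cell $j$, so the two runs agree until an abort. Without an abort, $q(Y(j,s))\le\Pi$. Thus the acceptance probability is at least $\Pr[q(Y)\ge4^{-k}]$. By pseudorandomness, it suffices to bound the acceptance probability for uniform $z$.

*Step 2: aborts are rare.* For uniform $z$, the matrix $r$ is uniform among symmetric matrices in which all cells other than $j$ are inactive. Fix a set $O$ of cells with $j\notin O$. Every symmetric choice of the rows in $O$ that makes these cells inactive extends to such a matrix, because each remaining row $w\ne j$ can be corrected using $r_{wj}$. A linear projection maps the uniform distribution on an affine space to the uniform distribution on its image. Hence the data in $O$ have the same law for all $j\notin O$.

Given the history before an abort, $j$ is therefore uniform among the unopened cells. At most $384k$ cells are opened, so the abort probability is at most $384k/m\le384/k$.

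*Step 3: fresh answers are unpredictable.* Condition on $j$, on all seeds and rows, and on the masks opened so far. The other masks are independent and uniform. By (P), the answer at a fresh step is $1$ with probability $2^{-i}$ for some $1\le i\le6$. Whatever the model predicts, its factor in $\Pi$ has conditional mean at most $63/64$.

Setting $\Pi=0$ after an abort, we get $\mathbb E\,\Pi\le(63/64)^{192k}\le e^{-3k}$. Markov's inequality gives $\Pr[\Pi\ge4^{-k}]\le e^{-k}$. ∎

A distribution $p$ on the code spins and some further spins *carries the code* if it is within total variation distance $o(1)$ of $U\otimes\rho$, for some distribution $\rho$ on the further spins.

**Lemma 2.** *Assume (OW), and let $p$ be a distribution on ${\rm poly}(k)$ spins that carries the code. Every polynomial-size autoregressive model satisfies $B(q,p^{\otimes n_c})=o(1)$ and ${\rm KL}(q\|p^{\otimes n_c})\ge n_c$.*

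**Proof.** Write a configuration as $(y,z)$, where $y$ lists the code spins of the first copy. Factor $q=q_1q_2$, where $q_1$ collects the conditional probabilities of the spins in $y$. For fixed $z$, the function $q_1(\cdot,z)$ is a polynomial-size autoregressive model, obtained by hardwiring $z$. For fixed $y$, the function $q_2(y,\cdot)$ is a probability distribution.

Let $\rho$ be any distribution of $z$. By Lemma 1 and Cauchy–Schwarz, the terms with $q_1\ge4^{-k}$ contribute $O(k^{-1/2})$ to $B(q,U\otimes\rho)$. The other terms contribute at most
$$2^{-k}\sum_y\sqrt{U(y)}\sum_z\sqrt{q_2(y,z)\rho(z)}\le2^{-k}\sqrt{m2^k}=o(1).$$
Changing the second argument of $B$ by $\delta$ in total variation changes $B$ by at most $\sqrt{2\delta}$. Since $p^{\otimes n_c}$ also carries the code, the first claim follows. The same argument applies to a single copy.

For the second claim, let $q^{(i)}$ collect the conditional probabilities of the spins in copy $i$. Then
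$${\rm KL}(q\|p^{\otimes n_c})=\sum_{i=1}^{n_c}\mathbb E_q\ln\frac{q^{(i)}(\sigma)}{p(\sigma^{(i)})}.$$
Sample $q$ using an independent string of random bits for each spin, and fix the strings of all spins outside copy $i$. Copy $i$ is then generated by a polynomial-size autoregressive model $q'$, with $q'(\sigma^{(i)})=q^{(i)}(\sigma)$ along every run. The $i$-th term is thus an average of quantities ${\rm KL}(q'\|p)\ge-2\ln B(q',p)$. Each is at least $1$ for large $k$. ∎

## Appendix B: The gap along the quantum annealing path

We repeatedly use a consequence of the min-max principle. Suppose that a Hermitian operator $X$ and a unit vector $\psi$ satisfy
$$\langle\psi|X|\psi\rangle\le E,\qquad X\ge E-\delta+g\,(1-|\psi\rangle\langle\psi|),\qquad0\le\delta<g.\tag{B1}$$
Then $X$ has gap at least $g-\delta$, and its ground state has infidelity at most $\delta/g$ with $\psi$.

Let $A$ be the adjacency matrix of $\mathcal T$, and let $\psi^0$ be the ground state of $-A$.

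**Lemma 3.** *For $h,\Gamma\ge0$, the operator $hW-\Gamma A$ on $\mathcal T$ has gap at least $c(h+\Gamma)Q^{-4}$. The distribution $|\psi^0|^2$ is uniform on each level and gives mass $O(1/k)$ to the early levels.*

**Proof.** First consider $X=\gamma w-A$ with $\gamma\ge0$, where $w=w_\ell$ on level $\ell$. Its ground state $\psi$ is unique and positive, so by symmetry it has a constant value $\psi_\ell$ on each level. The numbers $u_\ell=2^{\lceil\ell/2\rceil/2}\psi_\ell$ satisfy
$$(\gamma w_\ell-E)u_\ell=t_{\ell-1}u_{\ell-1}+t_\ell u_{\ell+1},$$
where $t_{2i}=\sqrt2$ and $t_{2i+1}=1$, except that $t_{-1}=t_{2M}=0$.

For $\gamma=0$, put $\theta=\pi/(M+1)$. Substitution shows that the positive solution is, up to normalization,
$$u^0_{2i-1}=\sin i\theta,\qquad u^0_{2i}=\frac{\sin i\theta+\sqrt2\sin(i+1)\theta}{-E^0},\qquad -E^0=\sqrt{3+2\sqrt2\cos\theta}.$$
Hence $c/M\le u^0_\ell\le C$ and $\sum_\ell(u_\ell^0)^2\ge M/2$. This proves the statement about $\psi^0$.

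Combining the equations for $u$ and $u^0$ gives
$$t_\ell\,(u_{\ell+1}u^0_\ell-u_\ell u^0_{\ell+1})=\sum_{i\le\ell}(\gamma w_i-E+E^0)\,u_iu^0_i.$$
The coefficients on the right are nondecreasing and the full sum is zero, so every partial sum is nonpositive. Thus $u_\ell/u_\ell^0$ is nonincreasing, and $u_{\ell'}\le CMu_\ell$ whenever $\ell'\ge\ell$.

The subtree below an edge from level $\ell-1$ to level $\ell$ therefore has $\psi^2$-mass
$$2^{-\lceil\ell/2\rceil}\sum_{\ell'\ge\ell}u_{\ell'}^2\le CM^3\psi_{\ell-1}\psi_\ell .$$
For a real function $f$ on $\mathcal T$, Cauchy–Schwarz along paths to the root now gives
$${\rm Var}_{\psi^2}f\le CM^4\sum_{\text{edges }xy}\psi(x)\psi(y)\big(f(x)-f(y)\big)^2=CM^4\langle f\psi|X-E|f\psi\rangle.$$
So $X$ has gap at least $cQ^{-4}$ for every $\gamma\ge0$.

For $\Gamma>0$, take $\gamma=h/\Gamma$. If $\gamma\le10$, replacing $w$ by $W$ changes the gap by at most $10Q^{-5}$, by Eq. (3). If $\gamma>10$, then $\gamma W$ has gap at least $\gamma$ and $\|A\|\le3$, so $\gamma W-A$ has gap at least $\gamma-6$. The case $\Gamma=0$ is immediate. ∎

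**Proof of Theorem 1.** Consider one copy with $h_0=Q^{-36}$. A bath spin with Hamiltonian $Ka_i-\Gamma\hat\sigma_i^x$ has gap $\omega=\sqrt{K^2+4\Gamma^2}$. Its ground state has $\langle a_i\rangle=\phi=(1-K/\omega)/2$. Put $h=h_0+\Lambda\phi$ and decompose
$$\hat H(\Gamma)=\hat H_{\rm eff}+\hat H_{\rm bath}+V,$$
$$\hat H_{\rm eff}=H_0+hW-\Gamma\sum_{i\in x}\hat\sigma_i^x,\qquad V=\frac\Lambda RW\sum_i(a_i-\phi).$$

*Step 1: $\hat H_{\rm eff}$ for $\Gamma\ge K$.* Here $\phi\ge1/4$. Without $H_0$ the spins are independent, each with gap at least $Q^{-6}h\ge Q^4/4$. Since $0\le H_0\le Q$, the gap of $\hat H_{\rm eff}$ is at least $1$.

*Step 2: $\hat H_{\rm eff}$ for $\Gamma<K$.* Let $P_{\mathcal T}$ project onto legal configurations. The legal block of $\hat H_{\rm eff}$ is $hW-\Gamma A$. Its ground energy $E$ is at most $0$, the energy of the root. The illegal block is at least $1-\Gamma Q\ge1/2$. The off-diagonal blocks have norm at most $\Gamma Q$, so their sum is at least
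$$-4\Gamma^2Q^2P_{\mathcal T}-\tfrac14(1-P_{\mathcal T}).$$
By Lemma 3, Eq. (B1) holds for the ground state of the legal block, with
$$\delta=4\Gamma^2Q^2\le4\Gamma Q^{-5},\qquad g=\min\{1/4,\;c(h+\Gamma)Q^{-4}\}.$$
Here $\delta/g=O(1/Q)$ and $h\ge h_0$. Together with Step 1, this shows that $\hat H_{\rm eff}$ has gap at least $cQ^{-40}$ for all $\Gamma\geq 0$.

*Step 3: the bath.* Let $\nu_i$ project onto the excited state of bath spin $i$, and let $\mathcal N=\sum_i\nu_i$. The operator $a_i-\phi$ has norm at most $1$ and zero expectation in the ground state of that spin. Hence
$$a_i-\phi\ge-R^{-1/2}-2R^{1/2}\nu_i.$$
Since $0\le W\le Q$ acts on other spins, $V\ge-\zeta(1+2\mathcal N)$. Writing $\hat H_{\rm bath}=E_{\rm bath}+\omega\mathcal N$, we obtain
$$\hat H(\Gamma)\ge\hat H_{\rm eff}+E_{\rm bath}+(\omega-2\zeta)\mathcal N-\zeta.$$
The product of the ground states of $\hat H_{\rm eff}$ and $\hat H_{\rm bath}$ has $\langle V\rangle=0$. As $\omega\ge K$, Eq. (B1) applies to it with $\delta=\zeta=Q^{-41}$ and $g=cQ^{-40}$.

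So $\hat H(\Gamma)$ has gap at least $cQ^{-40}$. Disjoint copies have the same gap, and rescaling by $4Q^{100}$ proves (a).

*Step 4: the hard window.* Let $\Gamma_*=Q^{-30}$ and $\Gamma_*\le\Gamma\le2\Gamma_*$. Since $\phi\le\Gamma^2/K^2$, we have $h/\Gamma\le3Q^{-6}$. Apply Eq. (B1) to $(h/\Gamma)W-A$ and $\psi^0$, with $\delta=3Q^{-5}$ and $g=cQ^{-4}$.

Together with Steps 2 and 3, this shows that the ground state of one copy is within $O(Q^{-1/2})$ in norm of the product of $\psi^0$ and the bath ground state. By Lemma 3, its measurement distribution $p$ carries the code. For any phases, $|\langle\Psi|\Psi_G\rangle|\le B(q,p^{\otimes n_c})$, so Lemma 2 proves (b). ∎

## Appendix C: Simulated annealing follows the path

We prove Theorem 2 for both values of $h_0$, writing $\beta=1/T$.

**Parts (b) and (c).** Let $T_*=Q^{-10}$ and $T_*\le T\le2T_*$. For one copy, the total Boltzmann weight of configurations with $a\ne0$ or illegal $x$ is at most
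$$2^Q\big[(1+e^{-\beta K})^R-1\big]+2^Qe^{-\beta}=o(1).$$
Also $\beta h_0W=o(1)$. Thus $\pi_T$ is within $o(1)$ of the uniform distribution on $\mathcal T\times\{0\}$. The early levels hold an exponentially small fraction of $\mathcal T$, so both distributions carry the code.

Lemma 2 and Eq. (2) give (b). For $h_0=0$ and $q$ supported on $\mathcal G$, we have $\ln|\mathcal G|-S(q)={\rm KL}(q\|\pi_0)\ge n_c$, which gives the entropy bound in (c).

**Part (a).** The copies evolve independently, so it suffices to reach any prescribed inverse-polynomial accuracy for one copy. Put $T_{\min}=Q^{-39}$. Steps 1–3 concern $T\ge T_{\min}$.

*Step 1: the relevant configurations.* Summing over the bath gives $x$ the weight $e^{-\beta H_0(x)-\Phi(W(x))}$, where
$$\Phi(W)=\beta h_0W-R\ln\big(1+e^{-\beta(K+\Lambda W/R)}\big).$$
We have $|\Phi''|\le\beta^2\Lambda^2/(4R)$ and $\beta\zeta\le1$. Therefore, for $0\le W\le Q$,
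$$\Phi(W)-\Phi(0)=\gamma W+O(1),\qquad\gamma=\beta h_0+\gamma_0,\qquad\gamma_0=\frac{\beta\Lambda}{1+e^{\beta K}}.\tag{C1}$$
Define a set $\Omega$ of configurations in three regimes.

- **(I)** If $T\ge Q$, then $\Omega$ contains all configurations.
- **(II)** If $T<Q$ and $\gamma_0\ge Q^2$, then $\Omega=\{x=0\}$.
- **(III)** If $T<Q$ and $\gamma_0<Q^2$, then $\Omega=\{x\in\mathcal T\}$.

Since $\ln\gamma_0$ is concave in $\beta$, these regimes divide the schedule into at most four intervals.

For $T<Q$, an illegal $x$ has weight at most $C\exp(-\beta-Q^{-6}\gamma_0)$ relative to the root. This is at most $Ce^{-Q^3/4}$. Indeed, $\beta\ge Q^7$ when $T\le K$, and $\gamma_0\ge Q^9/4$ when $K<T<Q$. In regime (II), every other node of $\mathcal T$ has relative weight at most $Ce^{-Q^2}$. There are at most $2^Q$ values of $x$, so in every regime
$$\pi_T(\Omega^c)\le e^{-Q}.\tag{C2}$$

*Step 2: relaxation within $\Omega$.* Consider the *confined* dynamics, which rejects moves leaving $\Omega$. Its stationary law $\pi_T^\Omega$ is $\pi_T$ conditioned on $\Omega$. In regime (III), both its rates and $\pi_T^\Omega$ are invariant under automorphisms of the rooted tree. There we consider only laws that are uniform within levels, which reduces the state to $(\ell,a)$. We claim that in each regime the resulting chain has gap at least some $\lambda=1/{\rm poly}(Q)$, with $\lambda\le1$.

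We use the decomposition theorem of Jerrum, Son, Tetali and Vigoda [21, Theorem 1]. Partition a reversible discrete-time chain into blocks. Suppose that the restriction to each block has gap at least $\lambda_1$, and that the projected chain, defined by the stationary flows between blocks, has gap $\lambda_2$. The theorem implies that the whole chain has gap at least $\lambda_1\lambda_2/6$. Passing between discrete and continuous time costs only powers of $N_1$.

Take blocks of fixed $x$, or of fixed level in regime (III). Within a block the bath spins are independent, so the continuous-time gap is at least $1$. This settles regime (II), which has only one block.

In regime (I) we may delete $H_0$, since $\beta H_0\le1$ and the gap changes by a bounded factor. In regime (III), $H_0$ vanishes. In both cases, which of $(x,a)$ and $(x',a)$ has the larger weight is decided by $W$, independently of $a$. The stationary flow between neighbors $x$ and $x'$, summed over $a$, is thus the minimum of their marginal probabilities.

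In regime (I), the projected chain is therefore Metropolis dynamics for the marginal of $x$. By Eq. (C1), this marginal is within a bounded factor of the product measure proportional to $e^{-\gamma W}$. Its gap is at least $c$.

In regime (III), let $p_\ell$ be the probability of level $\ell$. The flow between levels $\ell$ and $\ell+1$ is at least $\min(p_\ell,p_{\ell+1})$. Since $\gamma\le2Q^3$, Eqs. (3) and (C1) show that $p_\ell$ is, up to normalization and a bounded factor, the monotone sequence $(2e^{-\gamma})^{w_\ell}$. Cauchy–Schwarz along paths to the heavier end gives
$${\rm Var}_pf\le CM^2\sum_\ell\min(p_\ell,p_{\ell+1})\,(f_{\ell+1}-f_\ell)^2 .$$
The projected gap is at least $c/M^2$, which proves the claim.

*Step 3: tracking.* One temperature step changes $\ln\pi_T$ and $\ln\pi_T^\Omega$ pointwise by at most
$$\xi=\frac{T_0\max H}{N_{\rm annealing}T_{\min}^2}.$$
Choose $N_{\rm annealing}$ so that $\xi\le\lambda/4$. Within one of the intervals of Step 1, start the confined dynamics in equilibrium. Its $\chi^2$-divergence from $\pi^\Omega_{T_i}$ after step $i$ satisfies
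$$\chi_{i+1}^2\le e^{-2\lambda}\big[e^\xi(1+\chi_i^2)-1\big]\le e^{-\lambda}\chi_i^2+2\xi.$$
So the divergence is $O(\xi/\lambda)$ at all times.

By detailed balance and Eq. (C2), the mean rate of leaving $\Omega$ under $\pi_T^\Omega$ is at most $2N_1e^{-Q}$. The rate itself never exceeds $N_1$. By Cauchy–Schwarz, its mean under the confined dynamics is $O(N_1e^{-Q/2})$. The true and confined dynamics can therefore be coupled to agree throughout the interval, except with probability $O(N_{\rm annealing}N_1e^{-Q/2})$.

At the start of each interval, we replace the current law by the new conditional equilibrium law. Total variation distance does not increase under Markov dynamics, so the resulting errors add. The uniform initial law is within $\max H/T_0$ of $\pi_{T_0}$. At every step with $T_i\ge T_{\min}$, the distance from $\pi_{T_i}$ is thus
$$O\Big(\frac{\max H}{T_0}+\sqrt{\xi/\lambda}+N_{\rm annealing}N_1e^{-Q/2}\Big).\tag{C3}$$

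*Step 4: the end of the schedule.* We have $H\ge H_0+h_0W+K|a|$, and every nonzero value of $H_0+h_0W$ is at least $Q^{-36}$. For $T\le2T_{\min}$, the partition function is therefore at most
$$\big(|\mathcal G|+2^Qe^{-Q^3/2}\big)\big(1+e^{-\beta K}\big)^R\le|\mathcal G|\,(1+e^{-Q}),$$
where $\mathcal G$ here denotes the ground states of one copy. All these Boltzmann distributions are within $e^{-Q}$ of $\pi_0$.

The last temperature covered by Step 3 is at most $2T_{\min}$ if $N_{\rm annealing}\ge T_0/T_{\min}$. Each later step then adds only $O(e^{-Q})$ to the error. Choosing first $T_0$ and then $N_{\rm annealing}$ as sufficiently large polynomials makes Eq. (C3) smaller than any prescribed inverse polynomial. ∎

## Appendix D: The converse

We prove Theorem 3 by the standard extrapolation argument [22,23]. We use the following theorem of Impagliazzo and Luby [22]. Suppose (OW) fails, and let $f_k$ be a polynomial-time family of functions with input length polynomial in $k$. For any inverse-polynomial $\delta$, there are polynomial-size randomized circuits $I$ such that, for infinitely many $k$ and uniform $z$, the pair $(f_k(z),I(f_k(z)))$ is within total variation distance $\delta$ of $(f_k(z),z)$.

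Simulate SA with polynomially many random bits $z$, obtaining an output $\sigma(z)$ whose law $p$ is within $1/5$ of $\pi_T$. Let $f_k(i,z)$ consist of $i$ and the first $\min(i,N)$ spins of $\sigma(z)$. Here $i$ ranges over $\{0,\dots,N'-1\}$, where $N'$ is the power of two with $N\le N'<2N$.

Suppose that (OW) fails, and take $\delta=1/(40N)$. Given a prefix of length $i<N$, apply $I$, rerun the simulation on the resulting random bits, and output spin $i+1$. Let $\theta(\sigma_{\le i})$ be the probability that this output is $+1$. For infinitely many $k$,
$$\sum_{i=0}^{N-1}\mathbb E_p\big|\theta(\sigma_{\le i})-p(+1\,|\,\sigma_{\le i})\big|\le N'\delta\le\frac1{20}.$$

There are fewer than $2^N$ prefixes. By Hoeffding's inequality and a union bound, some fixed list of $O(N^3)$ random strings for $I$ estimates every $\theta(\sigma_{\le i})$ to within $1/(20N)$. We take the length of the list to be a power of two. Hardwiring it gives a polynomial-size autoregressive model $q$ whose conditional probabilities are these estimates.

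Coupling $p$ and $q$ one spin at a time shows that their distance is at most $1/10$. So $q$ is within $3/10$ of $\pi_T$ for infinitely many $k$, contrary to the hypothesis. ∎

## References

[1] S. Kirkpatrick, C. D. Gelatt, and M. P. Vecchi, Science **220**, 671 (1983).

[2] T. Kadowaki and H. Nishimori, Phys. Rev. E **58**, 5355 (1998).

[3] M. Hibat-Allah, E. M. Inack, R. Wiersema, R. G. Melko, and J. Carrasquilla, *Variational neural annealing*, arXiv:2101.10154; Nat. Mach. Intell. **3**, 952 (2021).

[4] D. Wu, L. Wang, and P. Zhang, Phys. Rev. Lett. **122**, 080602 (2019).

[5] B. Žunkovič, M. Ballarin, L. Wright, and M. Lubasch, *Trainable, self-verifying variational quantum eigensolver using adiabatic warm starts*, arXiv:2602.17612.

[6] T.-H. Yang, M. Soleimanifar, T. Bergamaschi, and J. Preskill, *When can classical neural networks represent quantum states?*, arXiv:2410.23152.

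[7] Y. Lu, S. Bharadwaj, D. Rathore, and D. Luo, *Information-theoretic scaling laws of neural quantum states*, arXiv:2603.23468.

[8] D. Qian and J. Wang, *Memory requirements and learning horizons in autoregressive neural quantum states*, arXiv:2612.36616.

[9] X. Gao and L.-M. Duan, Nat. Commun. **8**, 662 (2017).

[10] C.-C. Lin, A. Jaech, X. Li, M. R. Gormley, and J. Eisner, *Limitations of autoregressive models and their alternatives*, NAACL (2021).

[11] G. Arnon, A. Bogdanov, P. Lou, G. Malavolta, A. Rosen, and L. Taschin, *Limitations on autoregressive token generation via sequential sampling*, arXiv:2610.14615.

[12] J. Kim, K. Shah, V. Kontonis, S. Kakade, and S. Chen, *Train for the worst, plan for the best: Understanding token ordering in masked diffusions*, arXiv:2502.06768.

[13] A. Risteski and T.-D. Vuong, *A computational phase transition for learning-to-sample from Ising models*, arXiv:2605.24752.

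[14] D. Ghio, Y. Dandi, F. Krzakala, and L. Zdeborová, *Sampling with flows, diffusion, and autoregressive neural networks from a spin-glass perspective*, Proc. Natl. Acad. Sci. USA **121** (2024).

[15] J. Håstad, R. Impagliazzo, L. A. Levin, and M. Luby, SIAM J. Comput. **28**, 1364 (1999).

[16] R. M. Neal, Stat. Comput. **11**, 125 (2001).

[17] G. S. Tseitin, *On the complexity of derivation in propositional calculus* (1968).

[18] Y. Ishai, A. Sahai, and D. Wagner, *Private circuits: Securing hardware against probing attacks*, CRYPTO (2003).

[19] C. H. Bennett, IBM J. Res. Dev. **17**, 525 (1973).

[20] A. Yu. Kitaev, A. H. Shen, and M. N. Vyalyi, *Classical and Quantum Computation* (AMS, 2002).

[21] M. Jerrum, J.-B. Son, P. Tetali, and E. Vigoda, Ann. Appl. Probab. **14**, 1741 (2004).

[22] R. Impagliazzo and M. Luby, *One-way functions are essential for complexity based cryptography*, FOCS (1989).

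[23] R. Impagliazzo and L. A. Levin, *No better ways to generate hard NP instances than picking uniformly at random*, FOCS (1990).
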